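# Sharp Averaging Conditions on the Anchors of a Self-Adaptive Algorithm for the Split Feasibility Problem in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** The self-adaptive algorithm of Sunthrayuth and Tuyen solves the multiple-set split feasibility problem in a $p$-uniformly convex and uniformly smooth Banach space when its anchors converge. We determine how far this hypothesis can be weakened by averaging. For regularly decreasing weights $\alpha_n$ and bounded anchors, we require only that suitable dual averages of the anchors over windows of length $\alpha_n^{-\theta}$ converge. For the split feasibility problem, the largest admissible $\theta$ is $1-1/p$ in every infinite-dimensional space of this class. For the multiple-set problem in $\ell_p$ and $L_p$, $p\ge2$, it is $\min\{1-1/p,\,1/2+1/p\}$, so the answer changes form at $p=4$. The largest exponent valid for all spaces of the class and all problems is $1/p$.

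**Keywords** Split feasibility problem · Banach space · Self-adaptive method · Halpern iteration · Strong convergence · Counterexample

**Mathematics Subject Classification** 47J25 · 47H09 · 46B20

## 1 Introduction

Let $2\le p<\infty$ and $1/p+1/q=1$. Let $E$ be a real $p$-uniformly convex and uniformly smooth Banach space, let $F$ be a reflexive, strictly convex and smooth Banach space, and let $A:E\to F$ be bounded and linear. Given closed convex sets $C_1,\dots,C_M\subset E$ and $Q_1,\dots,Q_N\subset F$, the *multiple-set split feasibility problem* (MSFP) [9] asks for a point of
$$\Omega=\Big(\bigcap_{i=1}^M C_i\Big)\cap A^{-1}\Big(\bigcap_{j=1}^N Q_j\Big).\tag{1.1}$$
We assume that $\Omega\ne\emptyset$. The case $M=N=1$ is the *split feasibility problem* (SFP).

Byrne [8] introduced the CQ algorithm for the SFP, and López et al. [16] gave it a step-size that does not involve $\|A\|$. Schöpfer et al. [17] extended the CQ algorithm to Banach spaces. Alsulami and Takahashi [1] obtained strong convergence for a Halpern-type version with a convergent sequence of anchors $\{u_n\}$.

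Sunthrayuth and Tuyen [18] combined these ideas. Let $J$ be the duality mapping of $E$ with gauge $t^{p-1}$, let $\Pi_C$ be the Bregman projection, and put $f_j(x)=\frac1p\operatorname{dist}(Ax,Q_j)^p$. Starting from $x_1\in E$, with $v_{n,0}=x_n$ and $v_n=v_{n,N}$, their algorithm is
$$\begin{cases}
Jv_{n,j}=Jv_{n,j-1}-\tau_{n,j}\nabla f_j(v_{n,j-1}),\quad j=1,\dots,N,\\
Jy_n=a_{n,0}Jv_n+\sum_{i=1}^M a_{n,i}J\Pi_{C_i}v_n,\\
Jx_{n+1}=\beta_nJx_n+(1-\beta_n)\big(\alpha_nJu_n+(1-\alpha_n)Jy_n\big).
\end{cases}\tag{1.2}$$
Here $\tau_{n,j}=\rho_nf_j^{p-1}/\|\nabla f_j\|^p$, evaluated at $v_{n,j-1}$, and $\tau_{n,j}=0$ if $f_j$ vanishes there. With $c_q$ as in (2.2) below, the control conditions are:

- (C1) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C2) $0<\rho_n<(pq/c_q)^{1/(q-1)}$ and $\liminf\rho_n(p-\rho_n^{q-1}c_q/q)>0$;
- (C3) $a_{n,i}\ge0$, $\sum_{i=0}^Ma_{n,i}=1$, and $\liminf_n a_{n,i}>0$ for $i\ge1$;
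- (C4) $\beta_n\in[0,1)$ and $\limsup\beta_n<1$.

**Theorem 1.1** [18] *If (C1)–(C4) hold and $u_n\to u$, then $x_n\to\Pi_\Omega u$.*

A varying anchor amounts to an error $\alpha_n(1-\beta_n)(Ju_n-Ju)$ in each step. The classical results on such errors bound their size: they are summable or $o(\alpha_n)$ [6, 20]. Stochastic errors are treated in [7, 10]. But when $\Omega=E$, the iteration merely averages the anchors, so cancellation should be able to replace smallness. For $0<\theta\le1$ we consider the condition
$$\lim_{k\to\infty}\ \alpha_k^{\theta}\max_{1\le l\le\alpha_k^{-\theta}}\Big\|\sum_{n=k}^{k+l-1}(1-\beta_n)(Ju_n-Ju)\Big\|=0.\tag{$A_\theta$}$$
We use it with the following form of (C1), which covers $\alpha_n=(n+1)^{-a}$ for $0<a\le1$:

- (C1′) $\alpha_n\in(0,1)$ is nonincreasing, $\alpha_n\to0$, and $\sup_n(1/\alpha_{n+1}-1/\alpha_n)<\infty$.

Condition $(A_\theta)$ weakens as $\theta$ grows, and $(A_1)$ is a form of the Kushner–Clark condition [15]. For $\alpha_n=1/(n+1)$ and $\beta_n=0$, condition $(A_1)$ says that $Ju_n\to Ju$ in Cesàro mean. Two questions arise.

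1. For which $\theta$ can $u_n\to u$ be replaced by $(A_\theta)$ in Theorem 1.1?
2. Does the answer depend on the space, or on the number of sets?

For bounded anchors and under (C1′), we obtain the following answers.

| Spaces and problems | Largest admissible $\theta$ |
|---|---|
| Any finite-dimensional $E$, MSFP | $1$ |
| Any infinite-dimensional $E$, SFP | $1-1/p$ |
| $E=\ell_p$ or $L_p[0,1]$, MSFP | $\min\{1-1/p,\ 1/2+1/p\}$ |
| All $E$ at once, MSFP | $1/p$ |

The last three exponents coincide only for $p=2$. Section 3 proves convergence at each listed exponent. Section 4 constructs divergent sequences for every larger exponent $\theta\le1$.

## 2 Preliminaries

The letters $K$ and $c$ denote positive constants that may change from line to line. The *Bregman distance* is
$$D(x,y)=\frac{\|x\|^p}{p}-\langle x,Jy\rangle+\frac{\|y\|^p}{q}.$$
The mapping $J$ is an odd homeomorphism of $E$ onto $E^*$. By [19], for $x,y\in E$ and $\xi,\eta\in E^*$,
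$$D(x,y)\ge c\|x-y\|^p,\tag{2.1}$$
$$\|\xi-\eta\|^q\le\|\xi\|^q-q\langle J^{-1}\xi,\eta\rangle+c_q\|\eta\|^q.\tag{2.2}$$
Taking $\xi=0$ shows that $c_q\ge1$. The definition of $D$ gives
$$D(z,y)=D(z,x)-D(y,x)+\langle z-y,Jx-Jy\rangle.\tag{2.3}$$
Consequently, if $Jy=\sum\omega_iJy_i$ is a convex combination, then
$$D(z,y)=\sum\omega_i\big(D(z,y_i)-D(y,y_i)\big).\tag{2.4}$$
The *Bregman projection* $y=\Pi_Cx$ is the point of $C$ characterized by
$$\langle z-y,Jx-Jy\rangle\le0\quad\text{for all }z\in C.\tag{2.5}$$

The space $E$ is *$r$-uniformly smooth*, where $1\le r\le2$, if its modulus of smoothness is $O(t^r)$. Every space is $1$-uniformly smooth. The spaces $\ell_p$ and $L_p$ are $p$-uniformly convex and $2$-uniformly smooth.

**Lemma 2.1** *If $E$ is $r$-uniformly smooth, then $\|Jx-Jy\|\le K D(y,x)^{1-1/r}$ on bounded sets.*

*Proof* This is trivial for $r=1$. For $r>1$, the mapping $J$ is $(r-1)$-Hölder on bounded sets [21]. For $\|h\|\le1$, (2.3) therefore gives
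$$\langle h,Jx-Jy\rangle\le D(y,x)+D(y+h,y)\le D(y,x)+K\|h\|^r.$$
Take the supremum over $\|h\|=\min\{1,D(y,x)^{1/r}\}$. □

**Definition 2.2** [4] The family $\{C_i\}$ is *boundedly regular* if $\operatorname{dist}(z_n,\bigcap C_i)\to0$ for every bounded sequence $\{z_n\}$ with $\max_i\operatorname{dist}(z_n,C_i)\to0$. This holds trivially when $M=1$.

**Lemma 2.3** (Dvoretzky [11]) *If $Y$ is an infinite-dimensional Banach space, $d\in\mathbb N$ and $\epsilon>0$, there is a linear map $U:\mathbb R^d\to Y$ with $|w|\le\|Uw\|\le(1+\epsilon)|w|$ for all $w$, where $|\cdot|$ is the Euclidean norm.*

We also use the Borsuk–Ulam theorem: an odd continuous map from the unit sphere of $\mathbb R^h$ to $\mathbb R^d$ has a zero if $d<h$.

## 3 Main Result

**Theorem 3.1** *Assume (C1′) and (C2)–(C4). Let $\{u_n\}$ be bounded and satisfy $(A_\theta)$ in one of the following cases:*

1. *$E$ is $r$-uniformly smooth, $1\le r\le2$, and $\theta=\min\{1/q,\ 1/p+1-1/r\}$. In particular, $\theta=1/p$ is always allowed.*
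2. *$\{C_i\}$ is boundedly regular and $\theta=1/q$.*
3. *$E$ is finite-dimensional and $\theta=1$.*

*Then the sequence generated by (1.2) converges strongly to $x^*=\Pi_\Omega u$.*

*Proof* Put $\gamma_n=\alpha_n(1-\beta_n)$ and $\lambda_n=\rho_np^{1-p}$. Let $G_{n,j}=Jv_{n,j-1}-Jv_{n,j}$, and let $d_{n,j}$ be the value of $pf_j/\|\nabla f_j\|$ at $v_{n,j-1}$, taken to be zero if $f_j=0$. Then $\|G_{n,j}\|=\lambda_nd_{n,j}^{p-1}$. Define
$$\mathcal E_n=\sum_jd_{n,j}^p+\sum_iD(\Pi_{C_i}v_n,v_n)+D(x_{n+1},\Pi_{C_1}v_n).$$
All estimates below are for large $n$.

**Step 1. Basic inequalities.** Let $z\in\Omega$. The variational inequality for the metric projection onto $Q_j$ gives $\langle v-z,\nabla f_j(v)\rangle\ge pf_j(v)$; see [18, (3.1)]. Hence $\langle v_{n,j-1}-z,G_{n,j}\rangle\ge\lambda_nd_{n,j}^p$. By (2.2) and (C2),
$$D(z,v_{n,j})\le D(z,v_{n,j-1})-\lambda_n\Big(1-\frac{c_q\lambda_n^{q-1}}q\Big)d_{n,j}^p\le D(z,v_{n,j-1})-c\,d_{n,j}^p.$$
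By (2.3) and (2.5), $D(z,\Pi_{C_i}v_n)\le D(z,v_n)-D(\Pi_{C_i}v_n,v_n)$. Apply (2.4) to $x_{n+1}$, using (C3) and (C4):
$$D(z,x_{n+1})\le(1-\gamma_n)D(z,x_n)-c\,\mathcal E_n+\gamma_n\big(D(z,u_n)-D(x_{n+1},u_n)\big).\tag{3.1}$$
Thus all iterates are bounded. The last bracket equals $\langle x_{n+1}-z,Ju_n-Jz\rangle-D(x_{n+1},z)$. With $\Gamma_n=D(x^*,x_n)$, we get
$$\Gamma_{n+1}\le(1-\gamma_n)\Gamma_n-c\,\mathcal E_n+\gamma_n\langle x_{n+1}-x^*,Ju_n-Jx^*\rangle.\tag{3.2}$$

By (2.1), $\|v_{n,j}-v_{n,j-1}\|^{p-1}\le K\|G_{n,j}\|$. Also $\operatorname{dist}(Av_{n,j-1},Q_j)\le\|A\|d_{n,j}$. Therefore
$$\|x_{n+1}-x_n\|+\max_i\operatorname{dist}(x_n,C_i)+\max_j\operatorname{dist}(Ax_n,Q_j)\le K\mathcal E_n^{1/p}.\tag{3.3}$$

Now let $z$ range over a bounded subset of $E$. By (2.3), (2.5) and Lemma 2.1,
$$D(z,v_{n,j})\le D(z,v_{n,j-1})+K\mathcal E_n^{1/q},$$
$$D(z,\Pi_{C_i}v_n)\le D(z,v_n)+K\operatorname{dist}(z,C_i)\,\mathcal E_n^{1-1/r}.$$
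Hence, by (2.4),
$$D(z,x_{n+1})\le D(z,x_n)+K\Big(\alpha_n+\mathcal E_n^{1/q}+\mathcal E_n^{1-1/r}\max_i\operatorname{dist}(z,C_i)\Big).\tag{3.4}$$

**Step 2. The iterates move slowly.** Let $m$ be large, put $a=\alpha_m$, and let $I=[m,m')$ with $m<m'\le m+1/a$. For $m\le n\le m+2/a$, (C1′) gives $ca\le\alpha_n\le a$. By (3.2), the sum of $\mathcal E_n$ over this range is at most $K$.

Fix $\Lambda\ge1$ and $\delta\in(0,1)$, and put $\ell=\lfloor\delta a^{-\theta}\rfloor$. Call $k\in I$ *good* if
$$\mathcal E_k\le\Lambda a\qquad\text{and}\qquad\sum_{n=k}^{k+\ell-1}\mathcal E_n\le\Lambda a\ell.$$
By Markov's inequality, at most $K/(\Lambda a)$ indices of $I$ are not good. We claim that, for good $k$,
$$\max_{k\le n\le k+\ell}\|x_n-x_k\|\le K(\Lambda\delta)^{1/p}+o(1).\tag{3.5}$$
Here $K$ does not depend on $\Lambda$ or $\delta$, and $o(1)$ is uniform in $k$ and $m'$ as $m\to\infty$.

*Case 1.* Take $z=x_k$ in (3.4). By (3.3) and Jensen's inequality,
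$$D(x_k,x_n)\le K\ell\big(a+(\Lambda a)^{1/q}+(\Lambda a)^{1/p+1-1/r}\big)\le K\Lambda\delta.$$

*Case 2.* Let $z$ be the point of $\bigcap C_i$ nearest to $x_k$. By (3.3) and bounded regularity, $\|z-x_k\|=o(1)$. The last term of (3.4) vanishes, so $D(z,x_n)\le o(1)+K\Lambda\delta$.

*Case 3.* Let $z$ be the point of $\Omega$ nearest to $x_k$. By (3.3) and compactness, $\|z-x_k\|=o(1)$. By (3.1), $D(z,x_n)\le o(1)+K\ell a\le o(1)+K\delta$.

In each case, (2.1) yields (3.5).

**Step 3. Convergence.** Put $\pi_n=\prod_{n<i<m'}(1-\gamma_i)$ and $e_n=Ju_n-Ju$. Iterating (3.2) gives
$$\Gamma_{m'}\le\Gamma_m\prod_{n\in I}(1-\gamma_n)+S_1+S_2,$$
where
$$S_1=\sum_{n\in I}\pi_n\gamma_n\langle x_{n+1}-x^*,Ju-Jx^*\rangle,\qquad S_2=\sum_{n\in I}\pi_n\gamma_n\langle x_{n+1}-x^*,e_n\rangle.$$
By (3.3), every weak cluster point of $\{x_{n+1}\}$ along good indices lies in $\Omega$. Hence (2.5) gives $S_1\le K/\Lambda+o(1)$.

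To estimate $S_2$, scan $I$ from left to right. Skip an index that is not good. At a good index $k$, form the block $B=[k,k+\ell)\cap I$ and continue after it. There are at most $Ka^{\theta-1}/\delta$ blocks. The sequence $\pi_n\alpha_n$ is bounded by $a$ and has variation at most $2a$. So $(A_\theta)$ and summation by parts give
$$\Big\|\sum_{n\in B}\pi_n\gamma_ne_n\Big\|=o(a^{1-\theta}).$$
Replace $x_{n+1}$ by $x_k$ on each block, using (3.5). This gives
$$|S_2|\le K/\Lambda+K(\Lambda\delta)^{1/p}+o(1).$$

Let $m\to\infty$, then $\delta\to0$, and then $\Lambda\to\infty$. We obtain, uniformly in $m'$,
$$\Gamma_{m'}\le\Gamma_m\prod_{n\in I}(1-\gamma_n)+o(1).$$
For $m'=m+\lfloor1/\alpha_m\rfloor$, the product is at most $1-c$. Thus $\Gamma_m\to0$ along the endpoints of consecutive windows of this length. The same inequality then gives $\Gamma_n\to0$ for all $n$, and (2.1) finishes the proof. □

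**Theorem 3.2** *Let $\alpha_n=1/(n+1)$ and $\beta_n=0$, and let $\rho_n=\rho$ be any constant satisfying (C2). In each case below there are a consistent problem, constant weights satisfying (C3), and bounded anchors satisfying $(A_\theta)$ with $u=0$, such that (1.2) with $x_1=0$ has*
$$\liminf\|x_n\|=0,\qquad\limsup\|x_n\|\ge1.$$

1. *$E$ is any infinite-dimensional $p$-uniformly convex and uniformly smooth space, and $1/q<\theta\le1$. One can take $M=N=1$, $C_1=E$ and $F=\ell_2$.*
2. *$E$ is $\ell_p$ or $L_p[0,1]$ with $p>4$, and $1/2+1/p<\theta\le1$. One can take $M=2$, $N=1$ and $F=\ell_2$.*
3. *$p>2$, $1/p<\theta\le1$, and $E$ is $\ell_2$ with a suitable equivalent $p$-uniformly convex and uniformly smooth norm, depending on $\theta$. One can take two subspaces $C_1,C_2$, with $N=1$ and $Q_1=F$.*

*Proof* The three parts are Examples 4.3, 4.4 and 4.6. □

**Remark 3.3** (i) Theorem 3.1 weakens the anchor hypothesis of Theorem 1.1 at the cost of replacing (C1) by (C1′).

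(ii) The exponent $1/q$ comes from the self-adaptive steps. The smaller exponents come from the Bregman projections onto sets that are not boundedly regular.

(iii) For $1<r<2$ and $1/p+1-1/r<1/q$, we do not prove that the exponent in Theorem 3.1(1) is optimal among $r$-uniformly smooth spaces.

The two theorems give the table in the introduction. We record one row separately.

**Corollary 3.4** *In $\ell_p$ and $L_p[0,1]$, $p\ge2$, the largest $\theta$ for which boundedness and $(A_\theta)$ guarantee convergence for every consistent MSFP, under (C1′) and (C2)–(C4), is $1-1/p$ if $p\le4$ and $1/2+1/p$ if $p\ge4$.*

Writing window sums as differences of partial sums gives a simple sufficient condition.

**Corollary 3.5** *Let $\alpha_n=1/(n+1)$, let $\beta_n$ be constant, assume (C2)–(C4), and let $\theta$ be as in Theorem 3.1. If $\{u_n\}$ is bounded and*
$$\frac1n\sum_{k=1}^nJu_k=Ju+o(n^{\theta-1}),$$
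*then $x_n\to\Pi_\Omega u$. In particular, the algorithm converges for every periodic sequence of anchors.*

## 4 Examples

The examples are built from long orbits that move around a sphere while losing almost no norm. Orbits of this kind appear in the Hilbert space counterexamples of [5, 12, 13]. Here we must also make them move as fast as the geometry permits.

Throughout this section, the parameters are those of Theorem 3.2, $\lambda=\rho p^{1-p}$, $N=1$, and all the sets are closed convex cones. Thus $0\in\Omega$. Moreover $Jy_n=T(Jx_n)$, where $T:E^*\to E^*$ is positively homogeneous of degree one.

### 4.1 Two Auxiliary Constructions

**Lemma 4.1** *Suppose there are integers $n_k$ with $n_{k+1}\ge6n_k$, numbers $\kappa_k=1+O(1/n_k)$, and vectors $\zeta_{k,t}\in E^*$, $0\le t\le2n_k$, with $1\le\|\zeta_{k,t}\|\le2$, such that*

- (W1) $\max_{t<2n_k}\|T\zeta_{k,t}-\kappa_k\zeta_{k,t+1}\|=o(1/n_k)$;
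- (W2) $\|\sum_{t\in I}\zeta_{k,t}\|=o(n_k^\theta)$, *uniformly over intervals $I$ with $|I|\le(3n_k)^\theta$.*

*Then anchors as in Theorem 3.2 exist.*

*Proof* For $n=n_k+t$ with $0\le t\le2n_k$, put $\xi_n=R_t\zeta_{k,t}$, where $R_t=1-|t/n_k-1|$. Put $\xi_n=0$ for all other $n$. Define
$$Ju_n=(n+1)\xi_{n+1}-nT\xi_n.$$
Then $Jx_n=\xi_n$ for all $n$, so $x_{n_k}=0$ and $\|x_{2n_k}\|\ge1$.

The anchors vanish outside the intervals $[n_k,3n_k)$. On such an interval, (W1) gives
$$Ju_n=b_t\zeta_{k,t+1}+o(1),\qquad b_t=R_{t+1}+n(R_{t+1}-R_t)+n(1-\kappa_k)R_t.$$
The numbers $b_t$ have bounded size and bounded variation, uniformly in $k$. A window in $(A_\theta)$ that starts at $m$ meets at most one such interval, and then $n_k/2\le m<3n_k$. Summation by parts and (W2) give $(A_\theta)$. □

**Lemma 4.2** *Let $\mathcal X_k\subset E$ and $\mathcal G_k\subset E^*$, $k\ge1$, be finite sets such that $\mathcal G_l$ annihilates $\mathcal X_k$ for $l\ne k$. Suppose that for each $x\in\mathcal X_k$, the maximum of $\langle x,g\rangle$ over $\mathcal G_k$ is positive and is attained at a unique $g_x$. Then there are a bounded operator $A:E\to\ell_2$ and a closed convex cone $Q\subset\ell_2$ for which the self-adaptive step at each $x\in\mathcal X_k$ is*
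$$\tau\nabla f(x)=\lambda\|g_x\|^{-p}\langle x,g_x\rangle^{p-1}g_x.\tag{4.1}$$

*Proof* In the Euclidean space $\mathbb R^{\mathcal G_k}\times\mathbb R$, put
$$A_kx=\delta_k\big((\langle x,g\rangle)_{g\in\mathcal G_k},0\big),\qquad Q^{(k)}=\{(y,t):\epsilon_ky_g\le t\text{ for all }g\}.$$
Choose $\delta_k>0$ with $\|A_k\|\le2^{-k}$. Choose $\epsilon_k>0$ so small that $(1+\epsilon_k^2)\langle x,g\rangle\le\langle x,g_x\rangle$ for all $x\in\mathcal X_k$ and $g\in\mathcal G_k\setminus\{g_x\}$.

Then the projection of $A_kx$ onto the half-space $\{\epsilon_ky_{g_x}\le t\}$ lies in $Q^{(k)}$, so it is the projection onto $Q^{(k)}$. Let $A$ and $Q$ be the $\ell_2$-sums over $k$. Since $A_lx=0$ for $l\ne k$, the gradient $\nabla f(x)$ is a positive multiple of $g_x$. Euler's identity $pf(x)=\langle x,\nabla f(x)\rangle$ gives (4.1). □

The right side of (4.1) is unchanged by positive rescaling of $g_x$. It equals $g_x$ exactly when
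$$\|g_x\|^q=\lambda^{q-1}\langle x,g_x\rangle.\tag{4.2}$$

### 4.2 An Example in Every Infinite-Dimensional Space

**Example 4.3** Let $\dim E=\infty$, $C_1=E$ and $\theta>1/q$.

*A Euclidean model.* Let $n$ be large and $\Delta=n^{-1/q}$. Since the Gaussian kernel is positive definite, there are unit vectors $z_0,\dots,z_{2n}\in\mathbb R^{2n+1}$ with
$$(z_s,z_t)=e^{-\Delta^2(s-t)^2/2}.$$
Put $g_t=z_t-\kappa z_{t+1}$. We choose $\kappa$ so that
$$|g_t|^q=\lambda^{q-1}(z_t,g_t).\tag{4.3}$$
At $\kappa=1$ the left side is larger, because $|g_t|^q\ge|g_t|^2=2(z_t,g_t)$ and $\lambda^{q-1}<q/c_q\le2$. At $\kappa=1-5\lambda^{1-q}/n$, the left side is at most $(2\Delta)^q\le4/n$ and the right side is at least $5/n$. So (4.3) has a solution $\kappa=1+O(1/n)$ in $(0,1)$.

We have $(z_s,g_t)=\phi(t-s)$, where
$$\phi(j)=e^{-\Delta^2j^2/2}\big(1-\kappa e^{-\Delta^2(j+1/2)}\big).$$
As a function of a real variable, $\phi$ is positive exactly on a half-line containing $0$, and $\log\phi$ is strictly concave there. Put $\omega=-(\log\phi)'(0)$. For each $s$, the quantity $(z_s,e^{\omega t}g_t)$ then has a unique positive maximum at $t=s$. Finally,
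$$\Big|\sum_{t\in I}z_t\Big|^2\le K|I|n^{1/q}.\tag{4.4}$$

*Transfer to $E$.* Suppose that $\mathcal X_l,\mathcal G_l$ have been chosen for $l<k$, and take a large $n=n_k\ge6n_{k-1}$. Let $Y\subset E^*$ be the annihilator of $\bigcup_{l<k}\mathcal X_l$. For small $\epsilon$ and large $h$, Lemma 2.3 gives an embedding $U:\mathbb R^{2n+1}\otimes\mathbb R^h\to Y$. For a unit vector $\sigma\in\mathbb R^h$, put $U_\sigma z=U(z\otimes\sigma)$.

The finitely many numbers $\langle J^{-1}U_\sigma z_t,g\rangle$, with $g\in\bigcup_{l<k}\mathcal G_l$, are odd continuous functions of $\sigma$. By the Borsuk–Ulam theorem, they all vanish at some $\sigma$. Put
$$\zeta_{k,t}=U_\sigma z_t,\qquad\mathcal X_k=\{J^{-1}\zeta_{k,t}\}_{t<2n},\qquad\mathcal G_k=\{e^{\omega t}U_\sigma g_t\}_{t<2n}.$$

The vector $U_\sigma^*J^{-1}\zeta_{k,t}$ has norm at most $(1+\epsilon)^q$, and its inner product with $z_t$ is at least $1$. It therefore tends to $z_t$ as $\epsilon\to0$. Thus all the relevant pairings and norms tend to those of the model.

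For small $\epsilon$, the hypotheses of Lemma 4.2 hold. By (4.1) and (4.3), we can also ensure that
$$\|T\zeta_{k,t}-\kappa\zeta_{k,t+1}\|\le1/(kn_k).$$
This is (W1), and (4.4) gives (W2) because $\theta>1/q$. Lemma 4.1 proves Theorem 3.2(1).

### 4.3 An Example in $\ell_p$

Here the orbit is a travelling wave. The two projections displace it by small amounts of opposite sign. These displacements are large in the primal norm outside the wave and large in the dual norm inside it, which allows the fast motion. The self-adaptive step inserts a marker that distinguishes nearby positions of the wave.

**Example 4.4** Let $p>4$ and $\theta>1/2+1/p$. Choose $0<a<(p-2)/(p+2)$ with $\theta(1+a)>1$. Then choose $\epsilon>0$ such that
$$b:=(1+a)\Big(\frac12-\frac1p\Big)-2\epsilon>a.$$

*The profiles.* On $\ell_q(\mathbb Z)$, the mapping $J^{-1}$ acts coordinatewise by $t\mapsto|t|^{q-2}t$. Let $(Sy)(j)=y(j-1)$. For a large integer $L$, put
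$$m(j)=\max\{0,\min\{j,2L-j\}\},\qquad\xi=m^{a/q},\qquad x=J^{-1}\xi=m^{a/p},\qquad\eta=S^{-1}\xi-\xi,$$
$$\nu(j)=\begin{cases}\frac12\,\xi(j)\,m(j)^{-(1+a)/2-\epsilon},&m(j)\ge1,\\[2pt](1+\operatorname{dist}(j,[0,2L]))^{-(p-1)(1/p+\epsilon)},&m(j)=0.\end{cases}$$
Define $\bar x,y\ge0$ by $J^{-1}(\xi\pm\nu)=\bar x\pm y$. All constants below are independent of $L$.

Where $m=0$, we have $\bar x=0$ and $y(j)=(1+\operatorname{dist}(j,[0,2L]))^{-1/p-\epsilon}$. Where $m\ge1$, Taylor's formula gives $|\bar x-x|\le Kx(\nu/\xi)^2$ and $y\le Kx\nu/\xi$. There we also have $x\xi(\nu/\xi)^2\le m^{-1-2\epsilon}$. Hence
$$\|\bar x-x\|_1+\|y\|_p+\langle y,\nu\rangle\le K.\tag{4.5}$$

For $s\in\mathbb Z$, put $\Phi(s)=\langle S^s\bar x,\eta\rangle$ and $H(s)=\langle S^sy,\nu\rangle\ge0$. The sequence $\eta$ is supported in $[0,2L-1]$. By concavity of the powers involved,
$$|\eta|\le\min\{1,m^{a/q-1}\},\qquad|S^sx-x|\le\min\{|s|^{a/p},\,|s|m^{a/p-1}\}.$$
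In particular, $\|Sx-x\|_p\le K$. Splitting the sum at $m=|s|$ gives $|\langle S^sx-x,\eta\rangle|\le K|s|^a$. Also
$$|\langle x,\eta\rangle|=D(x,S^{-1}x)\le\langle S^{-1}x-x,\eta\rangle\le K.$$
Together with (4.5), this yields
$$|\Phi(s)|\le K(1+|s|)^a\ \text{ for all }s,\qquad\Phi(s)=0\ \text{ for }|s|\ge2L.\tag{4.6}$$

For $s\ge1$, keep in $H(s)=\sum_jy(j-s)\nu(j)$ only the terms with $1\le j\le\min\{s,L\}$. In these terms $y(j-s)\ge s^{-1/p-\epsilon}$. The case $s\le-1$ is symmetric. We obtain
$$H(s)\ge c|s|^b\ \text{ for }1\le|s|\le2L,\qquad H(s)\ge\tfrac12|s|^{-1/p-\epsilon}\ \text{ for all }s\ne0.\tag{4.7}$$

*The projections.* Work in the $\ell_p$-sum of three copies of $\ell_p(\mathbb Z)$, with $S$ acting on each copy. For a constant $B>0$, let $\chi(j)=B2^j$ for $j\le0$ and $\chi(j)=0$ for $j>0$. Let $e$ be the coordinate functional at $j=0$ in the third copy. Define
$$W=(S^{-1}\xi,\,S^{-1}\xi,\,\chi),\qquad\Xi=W-Be,$$
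$$Jw_1=(\xi+\nu,\,\xi-\nu,\,\chi/2),\qquad Jw_2=(\xi-\nu,\,\xi+\nu,\,\chi/2).$$
Then
$$\tfrac12(Jw_1+Jw_2)=S\Xi.\tag{4.8}$$
For $i=1,2$,
$$\psi(s):=\langle S^sw_i,W-Jw_i\rangle=2\Phi(s)-2H(s)+Z(s),$$
where $Z(s)=\langle S^sJ^{-1}(\chi/2),\chi/2\rangle$. Summing geometric series shows that $Z(0)$ is a positive multiple of $B^q$ and that $0\le Z(s)\le2^{(1-q)|s|}Z(0)$.

By (4.5)–(4.7) and $b>a$, there is $K_0$, independent of $B$ and $L$, such that
$$|\psi(0)-Z(0)|\le K_0,\qquad\psi(s)\le K_0+2^{1-q}Z(0)\quad(s\ne0).$$
Fix $B$ so large that $Z(0)-K_0>K_0+2^{1-q}Z(0)$. By (4.6) and (4.7), there is then $s_0$, independent of $L$, with $\psi(s)\le0$ for $|s|\ge s_0$.

Next put
$$\Theta(s)=\frac{\langle S^sw_i,Jw_i\rangle}{\|w_i\|^p}=\frac{2\langle S^s\bar x,\xi\rangle+2H(s)+Z(s)}{\|w_i\|^p}\ge0.$$
We have $\|Sw_i-w_i\|\le K$, while $\|w_i\|^p$ is of order $L^{1+a}$. So $\Theta(s)\to1$ as $L\to\infty$, for each fixed $s$. It follows that, for large $L$,
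$$\psi(s)\le\psi(0)\Theta(s)\quad\text{for all }s\in\mathbb Z.$$
With $\omega=\psi(0)/\|w_i\|^p=O(L^{-1-a})$, this says that $\langle S^sw_i,W-(1+\omega)Jw_i\rangle\le0$, with equality at $s=0$. Let $C_i$ be the closed convex cone generated by the shifts of $w_i$. By (2.5),
$$J\Pi_{C_i}J^{-1}W=(1+\omega)Jw_i.\tag{4.9}$$

*The self-adaptive step.* Put $X=J^{-1}\Xi$ and $V=\|\Xi\|^q$, so that $V$ is of order $L^{1+a}$. For $0<\mu<1$, put
$$g=\Xi-(1-\mu)W=\mu\Xi-(1-\mu)Be.$$
Since $\Xi$ and $e$ have disjoint supports, equation (4.2) for $X$ and $g$ reads
$$\mu^qV+(1-\mu)^qB^q=\lambda^{q-1}\mu V.$$
For large $L$ it has a solution $0<\mu<2\lambda^{1-q}B^q/V$, by the intermediate value theorem. Since $X\ge0$, strict convexity gives, for $s\ne0$,
$$\langle S^sX,g\rangle\le\mu\langle S^sX,\Xi\rangle<\mu V=\langle X,g\rangle.$$

*Assembly.* Take a rapidly increasing sequence $L_k$, and put $n_k=\lceil L_k^{1+a}\rceil$. Place these constructions in different summands of an $\ell_p$-sum, which is isometric to $\ell_p$. Let $C_i$ now be generated by the shifts of all the corresponding vectors $w_i$. Formula (4.9) remains valid, because pairings between different summands vanish.

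Apply Lemma 4.2 with $\mathcal X_k=\{S^tX\}_{0\le t<2n_k}$ and $\mathcal G_k=\{S^tg\}_{0\le t<2n_k}$. Take $a_{n,0}=0$ and $a_{n,1}=a_{n,2}=1/2$. The self-adaptive step sends $S^t\Xi$ to $(1-\mu)S^tW$. By (4.8) and (4.9),
$$TS^t\Xi=(1-\mu)(1+\omega)S^{t+1}\Xi.$$
Thus $\zeta_{k,t}=S^t\Xi/\|\Xi\|$ satisfies (W1) exactly, with $\kappa_k=1+O(1/n_k)$. Young's convolution inequality gives
$$\Big\|\sum_{t\in I}\zeta_{k,t}\Big\|\le|I|^{1/q}\frac{\|\Xi\|_1}{\|\Xi\|_q}\le K|I|^{1/q}L_k^{1/p}.$$
Since $L_k=o(n_k^\theta)$, condition (W2) holds.

The same construction works in $L_p[0,1]$, with normalized indicators of disjoint sets in place of the unit vectors. Lemma 4.1 proves Theorem 3.2(2).

### 4.4 An Example in a Renormed Hilbert Space

The next lemma prescribes the duality mapping on a given set. Its proof combines convex interpolation by a supremum, as in [3], with the norm averaging of Asplund [2] and John and Zizler [14].

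**Lemma 4.5** *Let $\mathcal H$ be a Hilbert space, $2\le P<p$ and $P'\ge2$. Let $\mathcal S=-\mathcal S$ be a nonempty bounded subset of $\mathcal H\times\mathcal H$. Suppose that all pairs $(x;\xi),(x';\xi')\in\mathcal S$ satisfy $(x,\xi)=1$ and*
$$1-(x,\xi')\ge c\big(|x-x'|^P+|\xi-\xi'|^{P'}\big).\tag{4.10}$$
*Then $\mathcal H$ has an equivalent $p$-uniformly convex and uniformly smooth norm for which $\|x\|=1$ and $Jx=\xi$ on $\mathcal S$.*

*Proof* Call an equivalent norm $\mathsf N$ *admissible* if $\mathsf N(x)\le1$ and $\mathsf N(\cdot)\ge|(\cdot,\xi)|$ for all $(x;\xi)\in\mathcal S$. This is equivalent to $\mathsf N(x)=\mathsf N^*(\xi)=1$. Admissibility is preserved by power means of norms, and by power means of their duals.

For small $0<c'\le c$, put
$$\Psi(y)=\sup_{(x;\xi)\in\mathcal S}\big\{(y,\xi)+c'|y-x|^P\big\}.$$
This function is even, convex, coercive and Lipschitz on bounded sets, and $\Psi(0)\le1/2$. By (4.10), $\Psi(x)=1$ whenever $(x;\xi)\in\mathcal S$. Clarkson's inequality gives
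$$\Psi\Big(\frac{y+y'}2\Big)\le\frac{\Psi(y)+\Psi(y')}2-c'\Big|\frac{y-y'}2\Big|^P.$$
Hence $\{\Psi\le1\}$ is the unit ball of an admissible $P$-uniformly convex norm $\mathsf N_1$. Exchanging the roles of $x$ and $\xi$, we obtain an admissible norm $\mathsf N_2$ with uniformly convex dual.

Define norms $\mathsf M_k$ and $\|\cdot\|$ by
$$(\mathsf M_k^*)^2=(1-2^{-k})(\mathsf N_1^*)^2+2^{-k}(\mathsf N_2^*)^2,\qquad\|\cdot\|^P=\frac6{\pi^2}\sum_{k\ge1}k^{-2}\mathsf M_k^P.$$
They are admissible and uniformly equivalent. Each $\mathsf M_k$ is uniformly smooth, since its dual is uniformly convex. The series of derivatives converges uniformly on bounded sets, so $\|\cdot\|$ is uniformly smooth.

On bounded sets, $|\mathsf M_k^P-\mathsf N_1^P|\le K2^{-k}$. Let $y,y'$ lie in the unit ball, and put $t=|y-y'|>0$. By [19], the midpoint convexity defect of $\mathsf N_1^P$ at $y,y'$ is at least $ct^P$. Hence that of $\|\cdot\|^P$ is at least
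$$\frac6{\pi^2}k^{-2}\big(ct^P-K2^{-k}\big)\quad\text{for every }k.$$
Choose the least $k$ with $K2^{-k}\le ct^P/2$. Since $P<p$, the defect is at least a constant times $t^p$. □

**Example 4.6** Let $p>2$ and $\theta>1/p$. Choose $\theta_0$ with $1/p<\theta_0<\min\{\theta,1/2\}$, and then $P$ with $1/\theta_0<P<p$. Thus $P>2$ and $\beta:=P\theta_0-1>0$.

*A closed curve.* Define $\varphi$ by $\varphi(0)=1$ and
$$\varphi'(t)=-c_0\operatorname{sgn}(\sin t)|\sin t|^{P-1},$$
where $c_0$ is chosen so that $\varphi(\pi/2)=0$. Then $\varphi$ is even and $\varphi(t+\pi)=-\varphi(t)$. The function $m=1-\varphi$ is comparable to $|t|^P$ on $[-\pi,\pi]$.

Write $\varphi(t)=\sum_{j\text{ odd}}\varphi_j\cos jt$. The function $\varphi''$ is absolutely continuous, with derivative in some $L^s$, $s>1$. The Hausdorff–Young and Hölder inequalities therefore give $\sum j^2|\varphi_j|<\infty$. In $\mathcal H_0=\ell_2(\mathbb R^2)$, put
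$$x(t)=\big(|\varphi_j|^{1/2}(\cos jt,\sin jt)\big)_j,\qquad\xi(t)=\big(\operatorname{sgn}\varphi_j\,|\varphi_j|^{1/2}(\cos jt,\sin jt)\big)_j.$$
These curves are Lipschitz, change sign under $t\mapsto t+\pi$, and satisfy $(x(s),\xi(t))=\varphi(t-s)$.

*The prescribed pairs.* For large $n$, put
$$\eta=1/n,\qquad\epsilon=n^{-1/P},\qquad\Delta=\pi/\lceil n^{\theta_0}\rceil,\qquad G(t)=\xi(t)-(1-2\eta)\xi(t+\Delta).$$
Then $\Delta$ is of order $\epsilon^{1+\beta}$. The curve $G$ is uniformly Lipschitz, and $|G|\le K\Delta$. In $\mathcal H_0\oplus\mathcal H_0$, define
$$X_0=(x,0),\qquad\Xi_0=(\xi,0),$$
$$X_\pm=(1-\eta)(x,\pm\epsilon x),\qquad\Xi_\pm=(1-\eta)^{-1}(\xi-G,\pm G/\epsilon).$$

Let $h=t-s$, reduced to $[-\pi,\pi]$. Since $\Delta=o(\epsilon)$, we have, uniformly in $h$,
$$|m(h+\Delta)-m(h)|\le K\Delta(|h|+\Delta)^{P-1}=o(\eta+m(h)).$$
Hence $(x(s),G(t))=2\eta+o(\eta+m(h))$. Direct calculation now gives
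$$1-(X_\sigma(s),\Xi_{\sigma'}(t))=\begin{cases}m(h),&\sigma=\sigma',\\ m(h)+\eta+o(\eta+m(h)),&\text{exactly one of }\sigma,\sigma'\text{ is }0,\\ m(h)+4\eta+o(\eta+m(h)),&\sigma=-\sigma'\ne0.\end{cases}$$

When $\sigma=\sigma'$, the primal vectors differ by at most $K|h|$. The dual vectors differ by at most
$$K|h|+K\min\{|h|,\Delta\}/\epsilon\le K|h|^{\beta/(1+\beta)}.$$
When $\sigma\ne\sigma'$, the corresponding bounds are $K(|h|+\epsilon)$ and $K(|h|+\epsilon^\beta)$. Thus (4.10) holds with $P'=P(1+\beta)/\beta$ and a constant independent of $n$.

*Assembly.* Take a rapidly increasing sequence $n_k$, and place these constructions in orthogonal summands of a separable Hilbert space. For pairs from different summands, (4.10) follows from boundedness. Give the space the norm of Lemma 4.5.

Let $C_\pm$ be the closed direct sum of the subspaces $\{(y,\pm\epsilon_ky):y\in\mathcal H_0\}$. Let $Q_1=F$, and use the weights $0,1/2,1/2$. The functional
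$$\Xi_0-(1-\eta)\Xi_\pm=(G,\mp G/\epsilon)$$
annihilates $C_\pm$, and $X_\pm\in C_\pm$. By (2.5), $J\Pi_{C_\pm}X_0=(1-\eta)\Xi_\pm$. Averaging the two projections gives
$$T\Xi_0(t)=(1-2\eta)\,\Xi_0(t+\Delta).$$
So $\zeta_{k,t}=\Xi_0(t\Delta)$ satisfies (W1) exactly. Its sum over a full period is zero. Its sum over any interval is therefore $O(n_k^{\theta_0})=o(n_k^\theta)$, which is (W2). Lemma 4.1 proves Theorem 3.2(3).
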